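# Greedy Scenarios for Robust Discrete Arc Sizing in Tree-Shaped Potential Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinius, Schewe, Schmidt, Stolten, Thürauf, and Welder proved that a tree-shaped potential network can be sized for all balanced loads within given node capacities by considering one scenario per entry–exit pair, and that these scenarios can be found in polynomial time. Their theorem assumes a common upper potential bound, and lower potential bounds that are at least as large at the exits as elsewhere. We give a short, self-contained proof under the same assumptions. The cuts along a path of a tree are nested, so one greedy pass over the nodes maximizes the flow across all of them. This yields the theorem and the algorithm together. By choosing the node order more carefully, we also show that $2|V|$ scenarios suffice on a tree with node set $V$, for arbitrary potential bounds. This is best possible up to a constant factor.

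*Key words and phrases.* Discrete arc sizing, Potential networks, Robust optimization, Scenario generation, Greedy algorithm.

## 1. Introduction

In gas, hydrogen, and water networks, the flow through a pipe causes a loss of potential that depends on the size of the pipe. A planner has to select sizes for which the potentials can be kept within their bounds in every admissible load scenario. If all balanced loads between given node capacities are admissible, there are in general infinitely many such requirements.

For trees, Robinius et al. (2018) reduce these requirements to finitely many. Let $V_+$ be the set of entries and $V_-$ the set of exits. Suppose that all nodes share one upper potential bound and that no exit has a smaller lower bound than a non-exit. Their main result, Theorem 3.11, states that at most $|V_+|\cdot|V_-|$ scenarios then suffice. Its proof introduces a class of extremal scenarios for every entry–exit pair and an auxiliary linear program. These are analyzed by three arguments that decompose a flow into paths and modify it (Lemma 3.3, Theorem 3.4, and Lemma 3.8 there). A combinatorial algorithm is then verified by a separate case analysis.

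Closely related questions have been studied for bookings in the European gas market. In Labbé et al. (2020), feasibility of a booking is characterized by the maximum potential differences between pairs of nodes, and trees are handled by dynamic programming. In Schewe et al. (2022), the corresponding robust constraints on trees are rewritten as finitely many convex constraints with integer variables. General networks are treated in Thürauf et al. (2025), where the worst-case scenarios of a given design are obtained from nonlinear optimization problems. Those scenarios may change with the design, whereas the theorem above needs one set for all designs. A survey of potential-based flows is given in Pfetsch et al. (2026).

Our proof rests on one construction. For two nodes $u$ and $v$, list all nodes according to where they attach to the path from $u$ to $v$. Start with every load at its lower capacity, and raise the loads in this order until they balance. The resulting scenario maximizes the flow on all arcs of the path, because on each arc it attains one of two obvious upper bounds. It therefore maximizes the potential drop from $u$ to $v$ for every sizing. No linear program, flow decomposition, or dynamic programming recursion is needed. The construction treats entries, exits, and storages alike, and it is already the algorithm.

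Several ingredients are known. The comparison of potentials in pairs, the fact that extreme potentials occur at entries and exits, and the description of extremal arc flows as the smaller of two capacity sums come from the work on trees cited above. Algorithm 3 of Robinius et al. (2018) also produces scenarios with a similar threshold shape. The greedy rule is the classical one for the continuous knapsack problem and for polymatroids; see Dantzig (1957) and Edmonds (1970). Our contribution is to show that this rule replaces the technical part of the earlier proofs. It also leads to a bound of $2|V|$ scenarios for arbitrary potential bounds, which we have not seen before. None of the cited results is used without proof.

Section 2 fixes the model, and Section 3 proves the theorem of Robinius et al. The linear bound is derived in Section 4 and is not needed for that proof. Section 5 concludes.

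## 2. Modeling and Basic Facts

### 2.1. Potential Networks and Scenarios

We use the model of Robinius et al. (2018). Throughout, $G=(V,A)$ is a digraph whose underlying undirected graph is a tree. Every node $v$ has potential bounds $\underline\pi_v\le\bar\pi_v$ and capacities $\underline b_v\le 0\le\bar b_v$. Writing $b(S):=\sum_{v\in S}b_v$, the set of *scenarios* is

$$B:=\{b\in\mathbb R^V:\ b(V)=0,\ \underline b\le b\le\bar b\}.$$

The *entries* are $V_+:=\{v:\bar b_v>0\}$ and the *exits* are $V_-:=\{v:\underline b_v<0\}$. A node may belong to both sets.

A *sizing* $d$ selects a size $d_a$ from a finite set $D_a$ for every arc $a$. The potential functions $\psi_a(d_a,\cdot)\colon\mathbb R\to\mathbb R$ are continuous, strictly increasing, and odd. The sizing $d$ is *feasible* for $b\in B$ if there are flows $q\in\mathbb R^A$ and potentials $\pi\in\mathbb R^V$ with

$$\sum_{a\in\delta^{\rm out}(v)}q_a-\sum_{a\in\delta^{\rm in}(v)}q_a=b_v,\qquad v\in V,\tag{1a}$$

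$$\pi_x-\pi_y=\psi_a(d_a,q_a),\qquad a=(x,y)\in A,\tag{1b}$$

$$\underline\pi_v\le\pi_v\le\bar\pi_v,\qquad v\in V.\tag{1c}$$

**Definition 2.1.** A set $B^*\subseteq B$ is a *feasible design set* if every sizing that is feasible for all scenarios in $B^*$ is feasible for all scenarios in $B$.

In this case $B^*$ and $B$ admit the same sizings, and hence the same optimal sizings for any costs.

The following are the standing assumptions of Theorems 3.10 and 3.11 in Robinius et al. (2018). We use them only where we say so.

**Assumption 2.2.** All upper potential bounds equal one number $\pi^{\max}$. Moreover, $\underline\pi_w\le\underline\pi_v$ holds for all $w\in V\setminus V_-$ and $v\in V_-$.

### 2.2. Flows and Potentials on Trees

Fix a sizing $d$ and a scenario $b$. If an arc $a$ joins $x$ and $y$, in either direction, let $S_{xy}$ be the node set of the component of $G-a$ that contains $x$. Summing (1a) over $S_{xy}$ shows that the signed flow from $x$ to $y$ must be $b(S_{xy})$. These flows do solve (1a), since summing over the neighbors $y$ of $x$ gives

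$$\sum_y b(S_{xy})=-\sum_y b(S_{yx})=-b(V\setminus\{x\})=b_x.$$

As $\psi_a(d_a,\cdot)$ is odd, (1b) becomes $\pi_x-\pi_y=\psi_a(d_a,b(S_{xy}))$ for either direction of $a$. On a tree, these equations have a solution that is unique up to an additive constant. Let $\pi^b$ be the largest solution that respects all upper potential bounds. Then $\pi^b_u=\bar\pi_u$ for some node $u$, and

$$d\text{ is feasible for }b\iff \pi^b_v\ge\underline\pi_v\text{ for all }v\in V.\tag{2}$$

For $u\ne v$, let $u=h_0,\dots,h_k=v$ be the nodes and $a_1,\dots,a_k$ the arcs of the undirected path from $u$ to $v$. Deleting these arcs leaves components with node sets $C_0,\dots,C_k$, where $h_i\in C_i$. The *cuts* of the pair $(u,v)$ are the nested sets

$$S_i:=S_{h_{i-1}h_i}=C_0\cup\dots\cup C_{i-1},\qquad 1\le i\le k.$$

Adding the potential equations along the path yields

$$\pi^b_u-\pi^b_v=\sum_{i=1}^k\psi_{a_i}\bigl(d_{a_i},b(S_i)\bigr).\tag{3}$$

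## 3. Existence of a Finite Feasible Design Set

We define the scenarios, prove two short lemmas, and then obtain the theorem.

**Definition 3.1.** The *greedy scenario* $g$ of an ordering of $V$ is constructed as follows. Start with $g=\underline b$. Visit the nodes $w$ in the given order, and raise $g_w$ as far as the conditions $g_w\le\bar b_w$ and $g(V)\le0$ permit.

A *$(u,v)$-ordering* lists the nodes of $C_0$ first, then those of $C_1$, and so on. Equivalently, all cuts of $(u,v)$ are initial segments of it.

The construction starts with $g(V)=\underline b(V)\le0$. If it ended with $g(V)<0$, we would have $g=\bar b$, contradicting $\bar b(V)\ge0$. Thus $g\in B$. Note that $g$ does not depend on the sizing.

**Lemma 3.2.** *Let $g$ be the greedy scenario of a $(u,v)$-ordering. For every $b\in B$ and every cut $S$ of $(u,v)$,*

$$b(S)\le\min\{\bar b(S),\,-\underline b(V\setminus S)\}=g(S).\tag{4}$$

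*Consequently, $\pi^b_u-\pi^b_v\le\pi^g_u-\pi^g_v$ holds for every sizing.*

*Proof.* Every $b\in B$ satisfies $b(S)\le\bar b(S)$ and $b(S)=-b(V\setminus S)\le-\underline b(V\setminus S)$. If no node outside $S$ was raised, $g$ attains the second bound. Otherwise all nodes of $S$, which were visited earlier, reached their upper capacities, and $g$ attains the first bound. This proves (4). The last claim follows from (3) because the potential functions are increasing. □

**Lemma 3.3.** *Fix a sizing and let $b\in B$. If $\pi^b$ is not constant, it attains its maximum at an entry and its minimum at an exit.*

*Proof.* Let $M\ne V$ be the set of nodes of maximum potential. At least one arc joins $M$ and $V\setminus M$. Every such arc carries positive flow out of $M$, because $\psi_a(d_a,\cdot)$ has the sign of its argument. Summing (1a) over $M$ gives $b(M)>0$, so $M$ contains an entry. The argument for the minimum is symmetric. □

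**Theorem 3.4** (Robinius et al. 2018, Theorem 3.11 and Lemma 4.5)**.** *Let $G$ be a tree-shaped potential network that satisfies Assumption 2.2. Then there is a feasible design set with at most $|V_+|\cdot|V_-|$ elements. It can be computed with $O(|V|^3)$ arithmetic operations.*

*Proof.* For every $u\in V_+$ and $v\in V_-\setminus\{u\}$, let $g^{u,v}$ be the greedy scenario of some $(u,v)$-ordering. Let $B^*$ consist of these scenarios. With adjacency lists, each ordering and its greedy scenario take $O(|V|)$ operations. This gives the bounds on size and run time.

Let $d$ be feasible for all scenarios in $B^*$, and let $b\in B$. We check (2). If $\pi^b$ is constant, it equals $\pi^{\max}$ everywhere and we are done. Otherwise, Lemma 3.3 provides an entry $u$ with $\pi^b_u=\pi^{\max}\ge\underline\pi_u$. For an exit $v\neq u$ and $g=g^{u,v}$, Lemma 3.2 and the feasibility of $d$ for $g$ give

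$$\pi^{\max}-\pi^b_v=\pi^b_u-\pi^b_v\le\pi^g_u-\pi^g_v\le\pi^{\max}-\underline\pi_v.\tag{5}$$

Hence every exit satisfies its lower bound. By Lemma 3.3, some exit $v$ has minimum potential. Every non-exit $w$ therefore satisfies $\pi^b_w\ge\pi^b_v\ge\underline\pi_v\ge\underline\pi_w$. □

This completes the proof of the main theorem. All loads that occur are signed sums of capacities, so the computation takes polynomial time for rational input. The bound stated in Robinius et al. (2018) is $O(|V|^4)$.

That paper also proves, in its Lemma 3.5 and Theorem 3.10, that the scenarios may be picked arbitrarily from certain sets $B_{u,v}$. We do not need these sets, but the statement follows in the same way.

A node $x$ *supplies* a node $y\neq x$ if every arc of the path from $x$ to $y$ carries positive flow toward $y$. For $u\in V_+$ and $v\in V_-\setminus\{u\}$ with cuts $S_1,\dots,S_k$, put $U:=S_1\setminus\{u\}$. In our notation, $B_{u,v}$ consists of the scenarios $b\in B$ such that

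- (a) no node of $U$ supplies $u$,
- (b) $u$ supplies $v$, i.e., $b(S_i)>0$ for all $i$, and
- (c) each $b(S_i)$ is maximal among the scenarios satisfying (a) and (b).

**Corollary 3.5.** *The sets $B_{u,v}$ are non-empty. Under Assumption 2.2, every set $B^*\subseteq B$ that meets all of them is a feasible design set.*

*Proof.* If $b$ satisfies (a), no arc carries positive flow from $U$ into $u$, so $b(U)\le0$. Therefore

$$b(S_i)\le m_i:=\min\{\bar b(S_i\setminus U),\,-\underline b(V\setminus S_i)\},\qquad 1\le i\le k.$$

Now set both capacities to zero on $U$, and let $g\in B$ be the greedy scenario of a $(u,v)$-ordering for these capacities. It satisfies (a) because it vanishes on $U$. By (4), $g(S_i)=m_i\ge\min\{\bar b_u,-\underline b_v\}>0$. Thus $g\in B_{u,v}$, and every member of $B_{u,v}$ attains all the values $m_i$.

In the proof of Theorem 3.4, the node $u$ has maximum potential, so the scenario $b$ considered there satisfies (a). By (3), inequality (5) remains valid for any $g\in B^*\cap B_{u,v}$. The rest of that proof is unchanged. □

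## 4. A Feasible Design Set of Linear Size

The order within each component $C_i$ was arbitrary so far. We now use this freedom to let many pairs share one scenario.

Root the tree anywhere, and place the nodes on a circle in the order in which a depth-first search discovers them. An *interval* is a set of nodes that are consecutive on this circle. Every cut $S_{xy}$ is an interval, because either it or its complement consists of one node and all its descendants. Such circular representations of the cuts of a tree are standard; see, e.g., Semple and Steel (2004).

A *tour* is an ordering of $V$ that starts at some node and goes once around the circle, in either direction. Let $B^\circ$ be the set of greedy scenarios of all tours. There are at most $2|V|$ of them.

**Lemma 4.1.** *For any two distinct nodes $u$ and $v$, there is a $(u,v)$-ordering whose greedy scenario belongs to $B^\circ$.*

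*Proof.* The cuts $S_1\subset\dots\subset S_k$ are nested intervals. Start with one node of $S_1$ and repeatedly add a neighbor on the circle, until the set becomes $S_1$, then $S_2$, and so on, and finally $V$. This gives a $(u,v)$-ordering all of whose initial segments are intervals.

For its greedy scenario $g$, there is a node $w$ such that $g=\bar b$ on the set $F$ of predecessors of $w$, and $g=\underline b$ outside $F\cup\{w\}$. The set $F$ is empty or an interval next to $w$. Hence some tour visits first $F$ and then $w$. Since $\bar b(F)+\underline b(V\setminus F)\le g(V)=0$, the greedy rule for this tour raises all nodes of $F$ to their upper capacities. It then raises $w$ to $g_w$, at which point the loads balance. Its result is therefore $g$. □

**Theorem 4.2.** *Let $G$ be a tree-shaped potential network with arbitrary potential bounds. Then $B^\circ$ is a feasible design set with at most $2|V|$ elements, and it can be computed with $O(|V|^2)$ arithmetic operations. Under Assumption 2.2, it contains a feasible design set with at most $\min\{2|V|,\,|V_+|\cdot|V_-|\}$ elements.*

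*Proof.* The depth-first search and each tour take $O(|V|)$ operations. Let $d$ be feasible for all scenarios in $B^\circ$, let $b\in B$, and choose a node $u$ with $\pi^b_u=\bar\pi_u$. For every $v\ne u$, Lemmas 4.1 and 3.2 give some $g\in B^\circ$ with

$$\bar\pi_u-\pi^b_v=\pi^b_u-\pi^b_v\le\pi^g_u-\pi^g_v\le\bar\pi_u-\underline\pi_v.$$

So $d$ is feasible for $b$ by (2). For the last claim, use Lemma 4.1 to choose all scenarios $g^{u,v}$ in the proof of Theorem 3.4 from $B^\circ$. □

A linear number of scenarios cannot be avoided.

**Example 4.3.** Consider a star with $m\ge1$ arcs, all directed away from the center. The load of the center lies in $[0,1]$ and that of each leaf in $[-1,0]$. Let $D_a=\{1,2\}$ and $\psi_a(d_a,q_a)=q_a/d_a$, and let all potentials be restricted to $[0,1/2]$. Then Assumption 2.2 holds.

In every scenario, the arc flows are non-negative and sum to at most $1$. The sizing with size $1$ on the arc $a$ and size $2$ elsewhere is infeasible exactly for the scenarios with $q_a>1/2$. These $m$ sets of scenarios are non-empty and pairwise disjoint, and a feasible design set has to meet each of them. It thus has at least $m=|V|-1=|V_+|\cdot|V_-|$ elements.

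## 5. Conclusion

On a tree, the potential drop between two nodes is an increasing function of the net loads of nested node sets. For balanced loads within node capacities, one greedy pass maximizes all these net loads at once. Together with the location of the extreme potentials, this proves the theorem of Robinius et al. (2018), including its algorithmic part, under the original assumptions. Running the pass around a depth-first order removes the assumptions on the potential bounds and needs at most $2|V|$ scenarios.

Both arguments use that arc flows on a tree do not depend on the sizing. They make no claim about networks with cycles, where this property fails.
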